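# Following Interior Paths of P₀ Complementarity Problems Without the Handicap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted interior paths of the linear complementarity problem are unique and lead to a solution, for every right-hand side and from every interior point, exactly when the matrix belongs to $P_0\cap Q_0$. For rational data with a $P_0$-matrix, a point of a path can be approximated in polynomial time from any guess within $\ell_1$-distance $1/100$ in logarithmic coordinates. A path of logarithmic length $\Lambda$ can therefore be followed in $1+125\Lambda$ steps, whatever the handicap of the matrix. For integer $P$-matrix problems this gives an interior method that is polynomial on average over the $2^n$ sign reorientations. The same local result for any $\ell_\nu$-norm with $\nu>1$ would make the $P$-matrix problem polynomial in the worst case, a question we leave open.

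## §1. Introduction

Interior methods for the linear complementarity problem rest on two facts: a path leads from the starting point to a solution, and a point near the path can be brought back to it cheaply. Megiddo [11] introduced the weighted paths on which these methods are based. He asked which classes of matrices play for these paths the role that other classes play for Lemke's algorithm.

Kojima, Megiddo, Noma, and Yoshise [8] gave the standard answer. The paths lead to a solution if the matrix $M$ is in $P_0$ and certain level sets are bounded. This holds in particular if $M$ has finite *handicap*, or equivalently if $M$ is sufficient [15]. The handicap is the least $\kappa\ge0$ such that, for every $v$, the negative terms of $\sum_j v_j(Mv)_j$ total at most $1+4\kappa$ times the positive terms in absolute value.

The iteration bounds of [8] are polynomial in $\kappa$, which can be exponential in the input length [6]. E.-Nagy and Végh [7] replace $\kappa$ by its best value under diagonal scaling; see also [9] for recent work on Newton steps. Scaling does not always help. If $C$ is a cyclic permutation matrix of order three and $K>0$, then $I+KC$ is a $P$-matrix, and all its positive row and column scalings have $1+4\kappa\ge K^2/4$.

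In this paper we show that neither of the two facts requires a finite handicap. The first, with uniqueness included, holds exactly on $P_0\cap Q_0$. These are precisely the $P_0$-matrices processed by Lemke's algorithm [2]. The second holds on all of $P_0$, in a neighborhood whose radius is an absolute constant. For this, distance must be measured in the $\ell_1$-norm of the logarithms, and Newton's method must be modified. The number of steps is then governed by the length of the path alone.

For integer $P$-matrix problems we bound this length on average over sign reorientations. Pivoting methods are already known to be polynomial in such models [14], and Beling and Verma [3] bounded the average number of turns of the central curve. We know of no earlier handicap-free polynomial bound on the average running time of an interior method for all $P$-matrices. We do not obtain a polynomial bound in the worst case, so the complexity of the $P$-matrix problem [10] remains open.

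In Section 2 we characterize the matrices whose paths lead to a solution. Section 3 derives a scaling property of the Jacobian from a theorem of Rump [13], and Section 4 uses it to return to a path. Sections 5 and 6 treat the cost of following a path and its average length. In Section 7 we show that the $\ell_1$-norm cannot be replaced by another $\ell_\nu$-norm without settling the $P$-matrix problem.

## §2. On the Existence of the Paths

Given $M\in R^{n\times n}$ and $q\in R^n$, the problem is to find $x$ such that

$$\text{(LCP)}\qquad x\ge0,\qquad s=Mx+q\ge0,\qquad x^Ts=0 .$$

A point is *feasible* if $x,s\ge0$ and *interior* if $x,s>0$. We write $e$ for a vector of ones, $D_x$ for the diagonal matrix of $x$, and $x\circ s$ for the componentwise product. Quotients and scalar functions also act componentwise. For $w>0$, a *center* is a positive solution of

$$(\mathrm C(w))\qquad x\circ(Mx+q)=w .$$

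The path through an interior point $x^0$ consists of the centers for $w=\mu w^0$, where $w^0=x^0\circ s^0$ and $0<\mu\le1$.

We recall some standard facts [4]. A matrix is in $P$, or in $P_0$, if its principal minors are positive, or nonnegative, respectively. It is in $Q_0$ if (LCP) is solvable whenever it is feasible. A matrix $M$ is in $P_0$ if and only if $M+D$ is nonsingular for every positive diagonal $D$. Equivalently:

$(*)$ There is no $v\neq0$ such that, for every $j$, either $v_j(Mv)_j<0$ or $v_j=(Mv)_j=0$.

In that case $M+\varepsilon I\in P$ for all $\varepsilon>0$. If $M\in P$, then every $v\ne0$ has an index with $v_j(Mv)_j>0$. Moreover, $M\in Q_0$, and $Mv>0$ for some $v>0$.

The definition of $Q_0$ says that if the pairs

$$z_j(x)=(x_j,(Mx+q)_j)$$

can all be placed in the nonnegative quadrant, then they can all be placed on its boundary. For $P_0$-matrices this property extends to other regions. Call a convex polyhedron in $R^2$ a *corner set* if its recession cone is $R^2_+$.

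**Lemma 1.** *Let $M\in P_0\cap Q_0$, let $q\in R^n$, and let $C_1,\dots,C_n$ be corner sets. If some $x$ has $z_j(x)\in C_j$ for all $j$, then some $x$ has $z_j(x)\in\partial C_j$ for all $j$.*

PROOF. We use induction on the number of sets that are not translated quadrants. If there are none, a translation reduces the claim to the definition of $Q_0$. So suppose $C_1$ is not a translated quadrant.

The vectors $q$ satisfying the hypothesis form a polyhedron. It has full dimension, since it is closed under adding nonnegative vectors. The vectors satisfying the conclusion form a finite union of polyhedra, which is closed. We may therefore assume that $q$ avoids any given finite set of hyperplanes.

Choose an edge or a vertex of each $C_j$, $j\ge2$, and consider the linear equations in $x$ that put each $z_j(x)$ in the affine hull of the chosen face. Each $j$ contributes at most one equation $x_j=\text{const}$ and at most one equation involving $q_j$. A dependency among the left-hand sides must use an equation of the second kind, so consistency would confine $q$ to a hyperplane. We may thus assume that every consistent system of this form has full row rank.

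Let $Z=\{x: z_j(x)\in\partial C_j\text{ for all }j\ge2\}$. We claim that

$$(x_1-x_1')(s_1-s_1')\ge0\qquad(x,x'\in Z).\tag{1}$$

Take the faces containing the points $z_j(x)$ in their relative interiors. By full row rank, when $M$ is replaced by $M+\varepsilon I$ there are points on the same faces that tend to $x$ as $\varepsilon\to0$. The same holds for $x'$. Two boundary points of a corner set have coordinate differences with a nonpositive product. Since $M+\varepsilon I\in P$, the product for $j=1$ must be nonnegative. Passing to the limit proves (1).

Let $x^0$ satisfy the hypothesis. The induction hypothesis, with $C_1$ replaced by $z_1(x^0)+R^2_+$, shows that $z_1(Z)\cap C_1$ is nonempty. This set is a finite union of polyhedra on which the sum of the coordinates is bounded below. Let $z_1(x)$, $x\in Z$, minimize that sum.

Suppose $z_1(x)$ is interior to $C_1$. For small $\varepsilon>0$, the quadrant with vertex $z_1(x)-(\varepsilon,\varepsilon)$ lies in $C_1$. By induction, some $x'\in Z$ has $z_1(x')$ on the boundary of this quadrant. One coordinate of $z_1(x')$ is then smaller than the corresponding coordinate of $z_1(x)$, and by (1) the other is not larger. This contradicts minimality. Hence $z_1(x)\in\partial C_1$. ∎

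We now compare an unbounded ray with a solution of a perturbed problem, as Aganagić and Cottle [1] did for $Q$-matrices.

**Proposition 1.** *Let $M\in P_0\cap Q_0$ and let $x^0$ be interior. Then the set of feasible $x$ with $x\circ s\le w^0$ is bounded, and $(\mathrm C(w))$ has exactly one center whenever $0<w\le w^0$.*

PROOF. Suppose the set contains an unbounded sequence $x^k$. Pass to a subsequence in which each of the $2n$ coordinates of $(x^k,s^k)$ either converges or tends to $+\infty$.

A projection of an affine space is closed. Hence there is a pair $(\bar x,\bar s)$ with $\bar s=M\bar x+q$ that agrees with all the finite limits. Within the graph of $M$, we can correct $(x^k-\bar x,s^k-\bar s)$ by a vector tending to zero so that its convergent coordinates vanish. For large $k$ this gives a vector $(u,Mu)$ that is positive in the divergent coordinates and zero in the others.

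If $x^k_j$ or $s^k_j$ diverges, the other tends to zero. For such $j$, let $C_j=z_j(x^0)+R_+^2$.

For the remaining $j$ we have $\bar x_j,\bar s_j\ge0$ and $\bar x_j\bar s_j\le x_j^0s_j^0$. So $z_j(x^0)$ either equals $(\bar x_j,\bar s_j)$ or exceeds it in some coordinate. There are therefore $\alpha_j,\beta_j>0$ such that $z_j(x^0)$ lies in

$$C_j=\{(a,b):\ a,b\ge-1,\ \ \alpha_j(a-\bar x_j)+\beta_j(b-\bar s_j)\ge0\}.$$

Every boundary point of this set other than $(\bar x_j,\bar s_j)$ satisfies $(a-\bar x_j)(b-\bar s_j)<0$.

Let $x'$ be the point given by Lemma 1, and put $v=x'-\bar x-tu$ with $t$ large.

- If $x_j^k$ diverges, then $v_j<0$ and $(Mv)_j=s_j'>0$.
- If $s^k_j$ diverges, then $v_j=x'_j>0$ and $(Mv)_j<0$.
- For every other $j$, either $v_j(Mv)_j<0$ or both factors vanish.

The first case occurs for some $j$, so $v\ne0$. This contradicts $(*)$ and proves boundedness.

The difference of two distinct centers would also violate $(*)$. At a center, the Jacobian $D_s+D_xM$ is nonsingular. Thus the weights that have a center form a relatively open subset of the segment from $w^0$ to $w$. By boundedness this subset is also closed, so it is the whole segment. ∎

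In particular, a $P$-matrix has a center for every $q$ and every $w>0$, since it has interior points with arbitrarily large products.

**Theorem 1.** *The following are equivalent for a real square matrix $M$.*

(i) *$M\in P_0\cap Q_0$.*

(ii) *For every $q$ and every interior point $x^0$, the system $(\mathrm C(\mu w^0))$ has exactly one center $x(\mu)$ for each $0<\mu\le1$, and $x(\mu)$ converges to a solution of* (LCP) *as $\mu\to0$.*

PROOF. Assume (i). By Proposition 1, $x(\mu)$ exists, is unique, and is bounded. A bounded semialgebraic function of one variable has one-sided limits. The limit at zero clearly solves (LCP).

Assume (ii). Suppose $(M+D)v=0$, where $v\ne0$ and $D$ is positive diagonal. Choose $x>|v|$ and $q=Dx-Mx$. Then $x+v$ and $x-v$ are distinct interior points with the same products $D(x\circ x-v\circ v)$. This contradicts uniqueness, so $M\in P_0$.

If (LCP) is feasible for $q$, then it has an interior point for $q+\varepsilon(e-Me)$, and hence a solution. The solvable right-hand sides form a finite union of polyhedral cones, which is closed. Thus $M\in Q_0$. ∎

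The restriction to $\mu\le1$ is necessary. The matrix $\left(\begin{smallmatrix}0&0\\-1&0\end{smallmatrix}\right)$ is in $P_0\cap Q_0$ and has infinite handicap. For $q=e$ it has a center only when $w_1<1$.

## §3. On the Jacobian Matrix

Let $M\in P_0$ and $w>0$. Let $x>0$ be a guess for the center, not necessarily feasible. We seek the center in the form $x\circ(e+u)$. Put

$$N=D_{x/w}MD_x,\qquad \Pi=(I+N)^{-1},\qquad b=e-D_{x/w}(Mx+q),\qquad g(a)=\frac{a^2}{1+a}.$$

The inverse exists because $N\in P_0$. Since $1/(1+a)=1-a+g(a)$, the system $(\mathrm C(w))$ becomes

$$u=T(u),\qquad\text{where}\quad T(u)=\Pi\,(b+g(u)).\tag{2}$$

The usual analysis bounds the norm of $\Pi$, and this is where the handicap enters. On $P_0$ there is no uniform bound on the entries of $\Pi$. There is, however, a bound on their products around cycles. This follows from a theorem of Rump [13] on the sign-real spectral radius, and the choice of signs in the proof below is his.

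**Lemma 2.** *Let $N\in P_0$ and $\Pi=(I+N)^{-1}$. For any distinct indices $i_1,\dots,i_k$,*

$$|\Pi_{i_1i_2}\Pi_{i_2i_3}\cdots\Pi_{i_ki_1}|\le4^k .$$

PROOF. Let $R=2\Pi-I$, and let $\lambda$ be the largest geometric mean of the $|R_{ij}|$ around a cycle, loops included. It suffices to prove $\lambda\le6$. Suppose $\lambda>6$.

Let $r_i\ge1$ be the largest product of the numbers $|R_{kl}|/\lambda$ along a walk starting at $i$, the empty walk included. Then all entries of $A=D_r^{-1}RD_r$ have absolute value at most $\lambda$, with equality along a maximizing cycle. Number that cycle $1\to2\to\cdots\to k\to1$.

Let $h_i=\pm3^{-i}$ for $i\le k$ and $h_i=0$ otherwise. Choose the signs successively, so that for $i<k$ the numbers $A_{i,i+1}h_{i+1}$ and $\sum_{j\le i}A_{ij}h_j$ do not have opposite signs. Then

$$|(Ah)_i|\ge\lambda\Big(3^{-i-1}-\sum_{j\ge i+2}3^{-j}\Big)=\frac\lambda6|h_i|\qquad(i<k).$$

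Also, $|(Ah)_k|\ge\lambda\big(\tfrac13-\sum_{j\ge2}3^{-j}\big)=\lambda/6$. Hence $f=D_rh$ satisfies $|(Rf)_i|>|f_i|$ wherever $f_i\neq0$.

Now $v=\Pi f$ is nonzero, $v=(f+Rf)/2$, and $Nv=(f-Rf)/2$. Where $f_i\ne0$ we get $v_i(Nv)_i<0$. Elsewhere $(Nv)_i=-v_i$. This contradicts $(*)$ for $N$. ∎

Let $p_i$ be the largest product of the numbers $|\Pi_{kl}|/4$ along a walk starting at $i$. By Lemma 2 the maximum is attained on a simple path, so a shortest-path computation finds it. With $H=\max(1,\max_{i,j}|\Pi_{ij}|)$ we have

$$1\le p_i\le H^{n-1},\qquad |\Pi_{ij}|\,p_j\le4p_i .$$

Define $\|v\|_*=\max_j|v_j|/p_j$. For $|a|\le1/8$ we have $|g'(a)|\le\frac52|a|$. Therefore, when the coordinates of $u$ and $u'$ lie in this range,

$$\|T(u)-T(u')\|_*\le10\Big(\sum_j\max(|u_j|,|u_j'|)\Big)\|u-u'\|_* .\tag{3}$$

The norm depends on the data, but the contraction factor does not.

## §4. Behavior Near the Paths

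We measure the distance between positive vectors by

$$d(x,x')=\sum_j|\ln x_j-\ln x_j'| .$$

A small distance is not enough to make a Newton step safe. For example, let

$$M=\begin{pmatrix}1&0\\-K&1\end{pmatrix},\qquad q=\begin{pmatrix}0\\K\end{pmatrix},\qquad w=e .$$

The center is $(1,1)$. From the guess $(1+\delta,1)$, the Newton step $u=T(0)$ gives the second coordinate $1-K\delta^2/(2+2(1+\delta)^2)$, which is negative for large $K$.

We therefore use only the part of each correction that exceeds its current error bound. This operation is familiar in statistics as soft thresholding.

**Corrector.** The input consists of $M,q,w$, a guess $x>0$, and an accuracy $0<\varepsilon\le1/100$. Compute $\Pi$, $b$, and $p$. Set $y=0$ and $\rho=1$, and repeat the following.

1. For each $j$, let $u_j$ be the point of $[y_j-\rho p_j,\ y_j+\rho p_j]$ nearest to zero. If $\|u\|_1>1/80$, report failure.
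2. If $\rho\sum_jp_j\le\varepsilon/12$, stop. Return $x\circ(e+u)$ if $\|T(u)-u\|_*\le3\rho$, and report failure otherwise.
3. Let $y$ be $T(u)$ with each coordinate rounded to the nearest multiple of $\rho/4$. Then halve $\rho$.

**Theorem 2.** *Let $M\in P_0$, $w>0$, and $x>0$.*

(i) *If there is a center $x^*$ with $d(x,x^*)\le1/100$, the corrector returns a point.*

(ii) *Whenever it returns a point, the center exists and lies within distance $\varepsilon$ of that point.*

(iii) *It inverts one matrix and performs $O(n\log H+\log(n/\varepsilon))$ rounds. For rational data, its running time is polynomial in the input length and $\log(1/\varepsilon)$.*

PROOF. (i) Write $x^*=x\circ(e+u^*)$. Then $T(u^*)=u^*$ and $\|u^*\|_1\le\exp(0.01)-1<1/80$. We show that $\|y-u^*\|_*\le\rho$ at the start of every round. This holds initially because $p\ge e$.

If it holds, then $u_j^*$ lies in the interval of Step 1. So $u_j$ lies between $0$ and $u_j^*$, and $\|u-u^*\|_*\le2\rho$. In particular, Step 1 does not fail. By (3),

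$$\|T(u)-u^*\|_*\le10\cdot\tfrac1{80}\cdot2\rho=\rho/4 .$$

Rounding adds at most $\rho/4$, so the assertion holds in the next round. In the last round $\|T(u)-u\|_*\le\rho/4+2\rho$, and a point is returned.

(ii) Consider the box $\{v:\|v-u\|_*\le6\rho\}$ in the last round. We have

$$\sum_j(|u_j|+6\rho p_j)\le\frac1{80}+\frac\varepsilon2\le\frac1{20}.$$

By (3), $T$ has Lipschitz constant at most $1/2$ on the box. It moves the midpoint by at most $3\rho$, so it maps the box into itself. Its fixed point $u^*$ gives a center by (2), and $\|u-u^*\|_1\le\varepsilon/2$. All coordinates in the box have absolute value at most $1/20$, so the distance between the two points is at most $\varepsilon$.

(iii) The number of rounds follows from $p_j\le H^{n-1}$. For rational data, $\Pi$, $b$, and $p$ have polynomial length and can be computed in polynomial time. The test in Step 1 and the rounding in Step 3 keep all iterates of polynomial length. ∎

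Outside $P_0$, no fixed radius even isolates the center. The points $x\pm v$ in the proof of Theorem 1 can be arbitrarily close.

## §5. On Following the Paths

It is convenient to let all the data vary. Let $(M_t,q_t,w_t)$ be affine in $t\in[0,1]$, with $M_t\in P_0$ and $w_t>0$, and suppose the center $x(t)$ exists for every $t$. By uniqueness and the implicit function theorem, $x(t)$ is analytic. Its *length* is

$$\Lambda=\sum_j\int_0^1\frac{|\dot x_j(t)|}{x_j(t)}\,dt .$$

By Theorem 1, for $M\in P_0\cap Q_0$, every weighted path between $\mu=1$ and a smaller positive value of $\mu$ has this form.

**Theorem 3.** *Suppose the data at $t=0$ and $t=1$ are rational. Let $B$ be a given bound on their binary length and on all the numbers $|\log_2x_j(t)|$. From a point within distance $10^{-3}$ of $x(0)$, one can compute a point within distance $10^{-3}$ of $x(1)$ in at most*

$$1+125\Lambda$$

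*steps. The points need $O(B+\log n)$ bits per coordinate, and each step takes time polynomial in $n$ and $B$.*

PROOF. Differentiating $M_tx+q_t=w_t/x$ gives

$$(M_t+D)\dot x=\dot w_t/x-\dot M_tx-\dot q_t,\qquad D=D_{w_t}D_x^{-2}.$$

Since $M_t\in P_0$, we have $\det(M_t+D)\ge\det D\ge2^{-3nB}$. Cramer's rule bounds $\sum_j|\dot x_j|/x_j$ by $2^{O(n(B+\log n))}$. So there is a uniform grid on $[0,1]$, described by polynomially many bits, on which neighboring centers are within distance $10^{-3}$.

Suppose we hold a point $x$ with $d(x,x(t))\le10^{-3}$, where $t$ is a grid value. A step consists of calls to the corrector, all with the guess $x$ and with $\varepsilon=10^{-4}$. If the call for the parameter value $1$ succeeds, we are done. Otherwise, the call for $t$ succeeds and the call for $1$ fails. Binary search then finds neighboring grid values $t'<t''$, with $t'\ge t$, such that the call succeeds at $t'$ and fails at $t''$. We round the point returned at $t'$ and continue from there.

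By Theorem 2(i), $d(x,x(t''))>10^{-2}$. Therefore

$$d(x(t),x(t'))>10^{-2}-2\cdot10^{-3}=\frac1{125}.$$

Thus every step except the last covers length at least $1/125$. Each step makes polynomially many calls to the corrector. ∎

## §6. On the Average Length of the Paths

For $\sigma\in\{-1,1\}^n$, the *reorientation* of $(M,q)$ is $(D_\sigma MD_\sigma,D_\sigma q)$. Reorientation preserves the principal minors and the handicap. As observed in [11] for linear programming, one system of equations describes the paths for all choices of signs. Indeed, if $x$ is a center of the reoriented problem, then $y=D_\sigma x$ satisfies

$$y\circ(My+q)=w .$$

We can therefore count over all the paths at once, as was done for turns in [3] and for curvature in [5].

**Proposition 2.** *Let $(M_t,q_t,w_t)$ be affine in $t$, with $M_t\in P$ and $w_t>0$. Suppose all coordinates of the centers $x^\sigma(t)$ of all reorientations lie in $[a,a']$, where $a>0$. Then the average of their $2^n$ lengths is at most $n^2\ln(a'/a)$. If $M_t$ and $q_t$ are constant and the $w_t$ are multiples of one vector, the average is at most $n\ln(a'/a)$.*

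PROOF. Fix $j$. Let $k(c)$ be the number of pairs $(\sigma,t)$ with $x_j^\sigma(t)=c$ and $\dot x_j^\sigma(t)\ne0$. A change of variables on each interval of monotonicity gives

$$\sum_\sigma\int_0^1\frac{|\dot x^\sigma_j|}{x_j^\sigma}\,dt=\int_a^{a'}k(c)\,\frac{dc}c .$$

The pairs counted by $k(c)$ give distinct solutions $(y,t)$ of the two systems

$$y\circ(M_ty+q_t)=w_t,\qquad y_j=\pm c .$$

These solutions are nonsingular. Indeed, the Jacobian of the first $n$ equations has kernel spanned by $(\dot y,1)$, and $\dot y_j\ne0$.

After substituting for $y_j$, we have $n$ equations of degree at most two in the other $n-1$ coordinates and at most one in $t$. By the multihomogeneous Bézout theorem [12], they have at most $n2^{n-1}$ isolated complex solutions. Thus $k(c)\le n2^n$.

In the second case, the $j$th equation expresses $t$ as an affine function of $y$, unless the family is constant. Substitution leaves $n-1$ equations of degree at most two, so $k(c)\le2^n$. Summing over $j$ and dividing by $2^n$ proves both bounds. ∎

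Now let $M$ be an integer $P$-matrix and $q$ an integer vector, with entries of absolute value at most $U\ge1$. Put $\Gamma=(n+2)!\,U^n$. We solve (LCP) by following two paths.

*Phase I.* Take $M_t=(1-t)I+tM$, $q_t=tq$, and $w_t=e$. The center at $t=0$ is $e$.

*Phase II.* Keep $M$ and $q$ fixed, take $w=\mu e$, and decrease $\mu$ from $1$ to $\Gamma^{-8}$.

**Lemma 3.** *All coordinates of the centers lie in $[\Gamma^{-2},\Gamma]$ during Phase I and in $[\Gamma^{-10},\Gamma]$ during Phase II. The solution of* (LCP) *can be computed in polynomial time from any rational $\tilde x$ whose coordinates are within a factor of two of those of the last center.*

PROOF. Each principal minor of $M_t$ is a convex combination of principal minors of $M$, the empty minor being $1$. It is therefore at least $1$. By Cramer's rule, the inverse of any principal submatrix has $\ell_\infty$ operator norm at most $n!\,U^{n-1}$.

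Consider a center with $w=\mu e$, $\mu\le1$, and let $J=\{j:x_j>1\}$. Then $s_j\le1$ on $J$ and $x_j\le1$ off $J$. Solving the equations indexed by $J$ for $x_J$ gives

$$x_j\le n!\,U^{n-1}(n+1)U\le\Gamma .$$

Hence $s_j\le\Gamma^2$ and $x_j\ge\mu\Gamma^{-2}$ for all $j$.

At the last center, let $J=\{j:\tilde x_j>\Gamma^{-4}\}$. Then $s_j\le2\Gamma^{-4}$ on $J$ and $x_j\le2\Gamma^{-4}$ off $J$. Define $x^*$ by $s^*_j=0$ on $J$ and $x^*_j=0$ off $J$. The same bound on the inverse gives

$$\|x-x^*\|_\infty\le2\Gamma^{-3},\qquad\|s-s^*\|_\infty\le2\Gamma^{-2}.$$

Since $\Gamma\ge6$, all coordinates of $x^*$ and $s^*$ exceed $-1/\Gamma$. They are integer multiples of $1/\det M_{JJ}$, and $1\le\det M_{JJ}\le\Gamma$. So they are nonnegative, and $x^*$ solves (LCP). ∎

Lemma 3 applies to every reorientation with the same $\Gamma$. By Proposition 2, the average lengths of the two phases are at most $3n^2\ln\Gamma$ and $11n\ln\Gamma$. Theorem 3 now gives the following.

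**Theorem 4.** *Let $M$ be any integer $P$-matrix and $q$ any integer vector. The two-phase method solves every reorientation of $(M,q)$ exactly. On average over the $2^n$ reorientations, it takes $O(n^2\log\Gamma)$ steps to reach the central path and $O(n\log\Gamma)$ steps along it. Each step takes polynomial time.*

Here $\log\Gamma=O(n\log(2nU))$. Thus the expected running time is polynomial under every distribution of integer $P$-matrix problems of a given size that is invariant under reorientation. This includes distributions in which every instance has exponential handicap under every diagonal scaling.

## §7. On the Choice of the Norm

For positive semidefinite matrices, neighborhoods of the central path are usually defined with the $\ell_2$-norm. One may ask whether Theorem 2 holds for this norm too. We show that any exponent greater than one already contains the whole difficulty of the $P$-matrix problem. The reason is that a long arc of a hyperbola is a composition of many short arcs.

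**Theorem 5.** *Fix $\nu>1$ and $c>0$. Suppose that, for all rational data with $M\in P_0$, the center $x^*$ can be approximated within distance $\varepsilon$ from any rational guess $x>0$ satisfying*

$$\|\ln x^*-\ln x\|_\nu\le c,$$

*in time polynomial in the input length and $\log(1/\varepsilon)$. Then every integer $P$-matrix* (LCP) *can be solved in polynomial time.*

PROOF. Let $M,q,\Gamma$ be as in Section 6, and let $x$ be the center for $w=\mu e$, where $\mu=\Gamma^{-8}$. Put $a=\Gamma^{-10}$ and $\ell=\lceil11\log_2\Gamma\rceil$. For an integer $m\ge\ell$, let

$$r=1+\ell/m,\qquad K=r^m\ge2^\ell .$$

By Lemma 3 we can write $x_j=a(1+(K-1)\xi_j)$ with $0\le\xi_j\le1$.

For $\theta\ge1$, define $\phi_\theta(\xi)=\theta\xi/(1+(\theta-1)\xi)$. These maps take $[0,1]$ onto itself and satisfy

$$\phi_\theta(\phi_{\theta'}(\xi))=\phi_{\theta\theta'}(\xi),\qquad\frac1{1+(\theta-1)\xi}=1-\Big(1-\frac1\theta\Big)\phi_\theta(\xi).\tag{4}$$

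Introduce the $nm$ numbers

$$y_{jk}=1+(r-1)\,\phi_{r^{k-1}}(\xi_j)\in[1,r]\qquad(1\le j\le n,\ \ 1\le k\le m).$$

By (4),

$$1/y_{jk}=(1+r-y_{j,k+1})/r\qquad(k<m).\tag{5}$$

Also by (4), both $1/y_{jm}$ and $(Mx+q)_j=\mu/x_j$ are strictly decreasing affine functions of $\phi_K(\xi_j)$. Hence

$$1/y_{jm}=\alpha(Mx+q)_j+\alpha',\qquad x_j=\gamma y_{j1}+\gamma',\tag{6}$$

where $\alpha,\gamma>0$ and $\alpha',\gamma'$ are rational numbers computed from $\mu,a,r,K$.

Equations (5) and (6) say that $y\circ(M'y+q')=e$ for explicit $M'$ and $q'$. Group the variables by $k$. Then $M'$ has the block $-I/r$ in each position $(k,k+1)$, the block $\alpha\gamma M$ in position $(m,1)$, and zeros elsewhere.

We check that $M'\in P_0$. Suppose $(M'+D)v=0$, where $D$ is positive diagonal with blocks $D_1,\dots,D_m$. Then $v_{k+1}=rD_kv_k$ for $k<m$, and therefore

$$(\alpha\gamma M+r^{m-1}D_m\cdots D_1)\,v_1=0 .$$

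Since $M\in P$, this forces $v_1=0$ and hence $v=0$.

Thus $y$ is the center of a $P_0$ problem, and the guess $e$ satisfies

$$\|\ln y\|_\nu\le(nm)^{1/\nu}\,\ell/m .$$

Because $\nu>1$, this is at most $c$ for some $m$ polynomial in $n$ and $\ell$. The new data then have polynomial length. The assumed algorithm finds $y$ to polynomially many bits, and (6) gives $x$ within a factor of two in every coordinate. Lemma 3 completes the proof. ∎
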